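# Minimax Kernel Regression under Covariate Shift via Pessimism, Without Many Target Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much unlabeled target data is needed for kernel regression under covariate shift. The learner has a labeled offline dataset with arbitrary covariates and $m$ unlabeled draws from an unknown target distribution $Q$. The benchmark is $R^*(Q)$, the minimax risk of a learner who is told $Q$. We give a polynomial-time predictor, Pessimistic Offline Regression for a Target (PORT), whose risk is at most
$$R^*(Q)+\sqrt{R^*(Q)/(m+1)}$$
up to logarithmic factors. This holds for every bounded kernel, every offline design, every target and every $m\ge 0$. We prove a matching lower bound for every $m$ and every order of magnitude of $R^*$. Earlier guarantees either need $m$ to exceed the dimension, or compete only with ridge regression and pay an additive $1/m$. We also show that no estimator that outputs an element of the reproducing kernel Hilbert space can satisfy our guarantee. The method resembles the pessimistic model-based objective that Chang et al. (2021) designed for offline imitation learning.

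## 1 Introduction

*Unlabeled target data* are the usual remedy for covariate shift in regression. A predictor has to decide in which directions to trust its training data and in which to shrink, and the right decision depends on where it will be tested. Even without labels, however, samples from the test environment are often scarce before deployment.

Prior work treats the target in three ways. One line assumes that its covariance is known, or that there are enough samples to estimate it in every direction. The minimax risk $R^*(Q)$ is then well understood and is attained, up to constants, by linear estimators built from that covariance [14, 15, 17]. A second line uses kernel ridge regression and lets the target influence only the ridge parameter, through a known bound on the density ratio [16] or through unlabeled samples [25]. This is optimal for the worst target in a class, but it can be polynomially worse than $R^*(Q)$ for the target at hand. A third line identifies models in which the target can be ignored, including smooth parametric models at large sample sizes [9] and Lipschitz regression on an interval [22].

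These results leave a basic question unanswered. *How many unlabeled target samples does it take to attain $R^*(Q)$, and what is the best risk with fewer?*

In this work we answer it using an idea with a parallel in offline imitation learning. The MILO algorithm of Chang et al. [5] also has a large offline dataset and a small sample from the distribution of interest. It fits a calibrated model offline, and then minimizes the loss predicted by the model plus a penalty that dominates the model's error. Its analysis pays that penalty only at the comparator, so the model need not be accurate elsewhere. We apply a similar penalty to the vector of predictions on the target sample. The difficulty is to design a penalty that is small at a good comparator when there are too few samples to estimate the target covariance.

Our contributions are as follows.

1. **A square-root law.** PORT has risk $\tilde O(R^*+\sqrt{R^*/(m+1)})$, with no density-ratio, eigendecay or moment-equivalence assumption (Theorem 1). The bound is tight up to logarithms (Theorem 3). Thus, in the worst case, reaching risk $\varepsilon\ge R^*$ takes about $R^*/\varepsilon^2$ unlabeled samples.
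2. **Tuning needs no target data.** Even at $m=0$, PORT matches the standard risk bound of ridge regression tuned for $Q$ (Theorem 2). This removes the $1/m$ term of [25] and the known shift bound of [16].
3. **Improper prediction is necessary.** Every estimator with values in the RKHS misses the square-root law by a polynomial factor (Theorem 4). This includes weighted ridge regression, ridge regression tuned by pseudo-labels, and plug-in minimax linear estimators.

### 1.1 Related work

**Regression under covariate shift.** The closest works are those of Lei, Hu and Lee [14] and Wang [25]. The first plugs an empirical target covariance into the minimax linear estimator, assuming sub-Gaussian covariates and more unlabeled samples than dimensions. The second labels the target sample with a lightly regularized model and uses these pseudo-labels to select a ridge parameter. We also use pseudo-labels, but compete with all estimators. Kpotufe and Martinet [13] find that unlabeled target data do not improve classification rates over broad classes of shifts. Theorems 2 and 3 show that, in kernel regression, the answer depends on whether the benchmark is a class or an individual target. To our knowledge, the optimal dependence on $m$ for the latter benchmark was not known.

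**Pessimism.** Uncertainty penalties let offline policy learners compete with any policy that the data cover [10, 19]. Our method resembles the form in [5], which combines a calibrated model, a finite discriminator class and a min-max objective. That paper does not study minimax prediction. For squared loss, our objective is a weighted Lasso, and its comparator inequality is the familiar slow-rate bound [4]. It is also related to soft thresholding [6] and polyhedral estimation [11]. Our main new ingredient is the construction of the discriminators.

**Spectral methods.** Deleting the diagonal of a Gram matrix [1, 12] and separating its light and heavy entries [7] are established techniques. Negative ridge regularization exploits a similar effect for well-concentrated covariates [24]. Our lower bound sits at the detection threshold for a spiked covariance [2] and uses the second-moment method [18]. The leave-one-out conversion is as in [8]. Theorem 4 is in the spirit of the limits on plug-in estimators found by Bickel and Ritov [3].

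## 2 Setting

Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi$. Write $f_\theta(x)=\langle\theta,\phi(x)\rangle$.

The offline dataset is $\mathcal D_o=\{(z_i,y_i)\}_{i=1}^n$. The covariates $z_i$ are fixed and arbitrary, and $y_i=f_\theta(z_i)+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,\zeta^2)$ and known $\zeta>0$. Independently, the learner receives a set $\mathcal D_t$ of $m\ge0$ i.i.d. unlabeled points from $Q$.

**Assumption 1.** $K(x,x)\le1$ for all $x$, and $\|\theta\|\le1$.

Define the offline information operator and the target covariance by
$$J=\zeta^{-2}\sum_{i=1}^n\phi(z_i)\phi(z_i)^\top,\qquad \Sigma=\mathbb E_{x\sim Q}[\phi(x)\phi(x)^\top].$$

**Benchmark.** For a fresh point $X\sim Q$, let
$$\mathrm{Risk}(\hat f,Q)=\sup_{\|\theta\|\le1}\mathbb E\big(\hat f(X)-f_\theta(X)\big)^2,\qquad R^*(Q)=\inf_{\hat f}\mathrm{Risk}(\hat f,Q).$$
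The infimum is over all estimators, including randomized ones and those that know $Q$.

**Notation.** Put $N=m+1$ and $L=\log\big(enN(1+\zeta^{-2})\big)$. The letter $c$ denotes positive universal constants. Eigenvalues $\lambda_i(\cdot)$ of positive semidefinite operators are listed in decreasing order and padded with zeros. For operators, $\|\cdot\|$ is the operator norm.

## 3 Algorithm

PORT splits $\mathcal H$ into *bands* on which the offline information is constant up to a factor of two. Let $\Pi_1$ be the spectral projector of $J$ for $[0,2)$. For $k=2,4,8,\dots$, let $\Pi_k$ be its spectral projector for $[k,2k)$. At most $2L$ bands are nonzero. PORT predicts zero on band $1$ and treats each other band separately.

> **Algorithm 1: PORT**
>
> 1. **Require:** kernel $K$, noise level $\zeta$, datasets $\mathcal D_o$ and $\mathcal D_t$, query $X$.
> 2. Insert $X$ into $\mathcal D_t$ at a uniformly random position $i_0$, obtaining $x_1,\dots,x_N$.
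> 3. For each nonzero band $k\ge2$, compute the model's labels $Y\in\mathbb R^N$ and the penalty $b$ defined below, and solve
> $$\hat F^{(k)}=\arg\min_{u\in\mathbb R^N}\ \|u-Y\|^2+2b(u).\tag{1}$$
> 4. **Return** $\hat f(X)=\sum_k\hat F^{(k)}_{i_0}$.

We describe the components for a fixed band $k$ and drop the superscript.

**Model learning.** Let $\hat\theta=J^+\zeta^{-2}\sum_iy_i\phi(z_i)$ be the minimum-norm least-squares fit. Define
$$Y_i=\langle\hat\theta,\Pi_k\phi(x_i)\rangle,\qquad F_i=\langle\theta,\Pi_k\phi(x_i)\rangle,\qquad G_{ij}=\langle\Pi_k\phi(x_i),\Pi_k\phi(x_j)\rangle.$$
The vector $\Pi_k\hat\theta$ is Gaussian with mean $\Pi_k\theta$ and covariance $\Pi_kJ^+\preceq\Pi_k/k$. Given the covariates, the error $\xi=Y-F$ is therefore centered Gaussian with covariance at most $G/k$. The model's uncertainty in a direction $v\in\mathbb R^N$ is
$$\sigma(v)=\sqrt{v^\top Gv/k}.$$

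**Discriminators.** Set $\Delta=\lceil\log_2(N^2k)\rceil$. For each $\rho\in\{1,\frac12,\dots,\frac1k\}$, solve the linear program
$$\min_{t\in\mathbb R_+^N}\sum_it_i\quad\text{subject to}\quad\sum_{j\ne i:\,G_{ij}\ne0}\Big(1-\frac{t_i+t_j+\rho}{|G_{ij}|}\Big)_+\le\Delta\quad\text{for all }i.\tag{2}$$
It is feasible, since $t_i\equiv1$ satisfies the constraints. From a minimizer, form the *trimmed Gram matrix*
$$G^\rho_{ij}=G_{ij}\,\mathbf 1\{i\ne j,\ |G_{ij}|\le2(t_i+t_j+\rho)\}.$$
Let $P$ project onto the eigenvectors of $G$ with eigenvalue at most $4\Delta$. The discriminator class $\mathcal V$ consists of:

- an orthonormal eigenbasis of $G$;
- $Pv$ for every coordinate vector $v$;
- $Pv$ for every $v$ in an orthonormal eigenbasis of each $G^\rho$.

It has at most $N(3+\log_2k)$ elements and does not depend on the labels.

**Penalty.** Let $\beta^2=2\log\big(2N(3+\log_2k)n^2k^2\big)$, and define
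$$\mathcal C=\{e\in\mathbb R^N:|\langle v,e\rangle|\le\beta\sigma(v)\ \text{for all }v\in\mathcal V\},\qquad b(u)=\max_{e\in\mathcal C}\langle u,e\rangle.$$
Both $\beta^2$ and $\Delta$ lie in $[1,cL]$. The function $b$ is a seminorm, and $b(v)\le\beta\sigma(v)$ for $v\in\mathcal V$. When $\xi\in\mathcal C$, the objective (1) upper-bounds the true loss $\|u-F\|^2$, up to a term that does not depend on $u$.

### 3.1 Specialization to no target data

When $m=0$, problem (1) is scalar. In each band, PORT moves the least-squares prediction toward zero by $\beta\|\Pi_k\phi(X)\|/\sqrt k$, stopping at zero. This resembles the pointwise elliptical penalty of [5], applied one band at a time.

## 4 Analysis

**General results.** Our main theorem separates the error due to the offline data from the error due to not knowing the target. It is proved in Appendices A and B.

**Theorem 1 (Square-root law).** *Under Assumption 1, for every offline design, every $Q$ and every $m\ge0$, PORT satisfies*
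$$\mathrm{Risk}(\hat f,Q)\le cL^4(\mathrm{Err}_o+\mathrm{Err}_t),\qquad \mathrm{Err}_o=R^*(Q),\qquad \mathrm{Err}_t=\sqrt{\frac{R^*(Q)}{m+1}}.$$

The algorithm is not given $R^*(Q)$. It is minimax up to logarithms once $m\ge1/R^*(Q)$. When $m\ll1/R^*(Q)$, the term $\mathrm{Err}_t$ is much smaller than $1/m$.

The obstacle at $1/m$ is the following. A single unit-norm sample contributes an eigenvalue $1/N$ to the empirical covariance, which can hide every direction of smaller variance. This contribution lies on the diagonal of the Gram matrix. The unimportant directions contribute only about $\sqrt{R^*}$ to a typical off-diagonal entry, so deleting the diagonal can lower the noise level to $\sqrt{R^*/N}$.

For an arbitrary $Q$, two difficulties remain. Near-duplicate points create large off-diagonal entries, and program (2) decides which of these to erase. The diagonal also carries real signal at rare points, and the coordinate discriminators recover it. Lemma 5 handles both difficulties.

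### 4.1 Analysis: Partial coverage and random designs

For $\eta>0$, let $S_\eta=(J+\eta I)^{-1/2}\Sigma(J+\eta I)^{-1/2}$. The standard bias-variance bound for ridge regression with parameter $\eta$ is $\eta\|S_\eta\|+\operatorname{tr}S_\eta$. The best $\eta$ depends on $Q$.

**Theorem 2 (Ridge bound without target data).** *For every $Q$ and every $m\ge0$, PORT satisfies*
$$\mathrm{Risk}(\hat f,Q)\le cL^3\inf_{\eta>0}\big\{\eta\|S_\eta\|+\operatorname{tr}S_\eta\big\}.$$

**Remark 1 (Relative condition number).** Suppose $\nu\Sigma\preceq J+I$ for some $\nu\ge1$. Taking $\eta=1+\nu\kappa$ gives
$$\mathrm{Risk}(\hat f,Q)\le cL^3\inf_{\kappa\ge1/\nu}\Big\{\kappa+\frac1\nu\sum_j\frac{\lambda_j(\Sigma)}{\lambda_j(\Sigma)+\kappa}\Big\}.$$
Now let $\zeta=1$, draw the $z_i$ i.i.d. from a distribution $\mu$ with covariance $\Sigma_\mu$, and assume the partial coverage condition $\Sigma\preceq C\Sigma_\mu$ of [5]. By (7) below, one can take $\nu=\tilde\Omega(n/C)$ with high probability. If $\lambda_j(\Sigma)\le j^{-2\alpha}$ with $\alpha>1/2$, the risk is $\tilde O((C/n)^{2\alpha/(2\alpha+1)})$. This is the rate of [16, 25], obtained without knowing $C$ and without target samples.

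Theorem 1 also extends to the usual random-design benchmark. Let $R^*_\mu(Q)$ be the minimax risk when $\mu$ and $Q$ are known and the expectation includes the $z_i$.

**Corollary 1 (Random design).** *Let $\zeta=1$, $z_i\sim\mu$ i.i.d., and $0<\delta\le1/2$. With probability at least $1-\delta$ over the $z_i$, for all $Q$,*
$$\mathrm{Risk}(\hat f,Q)\le cL^6\log(en/\delta)\Big(R^*_\mu(Q)+\sqrt{R^*_\mu(Q)/(m+1)}\Big).$$

### 4.2 Analysis: Lower bounds

Both lower bounds use the linear kernel on the unit ball of $\mathbb R^d$ with $\zeta=1$. The offline design contains $k$ copies of each standard basis vector, so $n=kd$ and $J=kI$. Here $k\le d$ is any positive integer. Let $\mathcal U=\{\pm d^{-1/2}\}^d$.

**Example 1 (Spiked targets).** Let $\tau=k/d$ and $u\in\mathcal U$. To sample from $Q_u$, draw a uniform sign $s$, and then draw $x\in\mathcal U$ with independent coordinates and mean $s\sqrt\tau\,u$. The covariance of $Q_u$ is
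$$\tau uu^\top+\frac{1-\tau}{d}I.$$
Its relative condition number with respect to the offline covariance $I/d$ is at most $k+1$.

**Theorem 3 (Tightness).** *Let $d\ge1$, $m\ge0$, $R=1/d$ and $k=\max\{1,\lfloor\frac18\sqrt{d/(m+1)}\rfloor\}$. Then $R/28\le R^*(Q_u)\le3R$ for every $u\in\mathcal U$, and every estimator with $m$ unlabeled samples satisfies*
$$\max_{u\in\mathcal U}\mathrm{Risk}(\hat f,Q_u)\ge c\Big(R+\sqrt{\frac R{m+1}}\Big).$$

For $m=0$ this gives a problem whose rate is $n^{-2/3}$ when the target is known and $n^{-1/3}$, up to logarithms, when it is not.

**Remark 2 (Comparison with earlier bounds).** In Example 1, take $d=k^2$, so that $n=k^3$ and $R^*(Q_u)\asymp n^{-2/3}$. Ridge regression with shrinkage factor $\gamma$ has risk at least $(1-\gamma)^2\tau+\gamma^2/k\ge n^{-1/3}/2$. With $m=n^{1/3}$, a bound of the form $R^*+1/m$ is also of order $n^{-1/3}$. Theorem 1 gives $\tilde O(n^{-1/2})$.

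Call an estimator *proper* if it outputs an element of $\mathcal H$, of any norm, before seeing the query.

**Theorem 4 (Proper estimators).** *Let $k\ge6$ and $d=k^3$, so that $n=k^4$. For every $m\ge0$ and every proper estimator, there is a target $Q$ such that*
$$\mathrm{Risk}(\hat f,Q)\ge c\,n^{1/8}\Big(R^*(Q)+\sqrt{R^*(Q)/(m+1)}\Big)>0.$$

Appendix C proves the results of Sections 4.1 and 4.2.

## 5 Practical Algorithm

PORT needs only kernel evaluations. Let $(\kappa_j,p_j)$ be the eigenpairs of the $n\times n$ offline kernel matrix with $\kappa_j>0$. The nonzero eigenvalues of $J$ are $\kappa_j/\zeta^2$. In the corresponding orthonormal eigenvectors, $\hat\theta$ and $\phi(x)$ have coordinates
$$\frac{p_j^\top y}{\sqrt{\kappa_j}}\qquad\text{and}\qquad\frac{p_j^\top(K(z_i,x))_{i\le n}}{\sqrt{\kappa_j}}.$$
These give $Y$ and $G$ in every band.

Each band then needs $O(L)$ linear programs with $O(N^2)$ variables and $O(L)$ eigendecompositions. Since $b$ is the support function of $\mathcal C$, Moreau's identity gives
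$$\hat F=Y-\operatorname{proj}_{\mathcal C}(Y).\tag{3}$$
This is a convex quadratic program with $N$ variables and $O(NL)$ constraints. The cost per query is polynomial in $n$, $m$ and $L$.

## 6 Conclusion

In kernel regression, knowing the target only through $m$ unlabeled samples costs $\sqrt{R^*/(m+1)}$, and a pessimistic objective attains this cost in polynomial time. The bound is tight in the worst case for each pair $(R^*,m)$, although particular kernels and targets can be easier. We have not optimized the logarithmic factors, and we do not treat misspecified models.

## A Penalty Design

Let $\Sigma_k=\Pi_k\Sigma\Pi_k$ and
$$r_k=\frac1k\sum_{i\le k}\lambda_i(\Sigma_k).$$
In this appendix, fix a band $k\ge2$ and write $r=r_k$ and $a=Nr$. The points $x_1,\dots,x_N$ are i.i.d. from $Q$. Since $\|\theta\|\le1$, we have $FF^\top\preceq G$. Let $\mathcal E$ be the event $\{\xi\in\mathcal C\}$.

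**Lemma 1 (Calibration).** $\mathbb E[\|\hat F-F\|^2\mathbf 1_{\mathcal E^c}]\le12a$.

*Proof.* Condition on the covariates. A Gaussian tail bound and a union bound give
$$\Pr(\mathcal E^c)\le2|\mathcal V|e^{-\beta^2/2}\le(nk)^{-2}.$$
Since $0\in\mathcal C$, (3) gives $\|\hat F\|\le\|Y\|$. Hence $\|\hat F-F\|^2\le8\|F\|^2+2\|\xi\|^2$. Moreover, $\|F\|^2\le\operatorname{tr}G$ and $\mathbb E\|\xi\|^4\le3(\operatorname{tr}G)^2$. By Cauchy–Schwarz, the conditional expectation is at most $12\operatorname{tr}G/(nk)$.

Finally, $\Sigma_k$ has rank at most $n$ and norm at most $kr$, so $\mathbb E\operatorname{tr}G\le nka$. ∎

Write $g_i=\lambda_i(G)$ and $\bar g=\frac1k\sum_{i\le k}g_i\mathbf 1\{g_i>4\Delta\}$.

**Lemma 2 (Pessimistic evaluation).** *On $\mathcal E$:*

1. $\|\hat F-F\|^2\le\min\{\|F\|^2,\ 4\beta^2\operatorname{tr}G/k\}$.
2. *For every $u$ in the range of $P$,*
$$\|\hat F-F\|^2\le5\beta^2\bar g+\|u-PF\|^2+4b(u).$$

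*Proof.* For every $u$ we have $\|u-F\|^2=\|u-Y\|^2+2\langle u,\xi\rangle+c_0$, where $c_0$ does not depend on $u$. On $\mathcal E$, $|\langle u,\xi\rangle|\le b(u)$. Therefore
$$\begin{aligned}\|\hat F-F\|^2&\le\|\hat F-Y\|^2+2b(\hat F)+c_0\\&\le\|u-Y\|^2+2b(u)+c_0\\&\le\|u-F\|^2+4b(u).\end{aligned}\tag{4}$$
Taking $u=0$ gives the first bound in part 1. By (3), $\hat F-F=\xi-\operatorname{proj}_{\mathcal C}(Y)\in2\mathcal C$. Summing squared coordinates in the eigenbasis of $G$ gives the second.

For part 2, each discriminator lies in the range of $P$ or in the range of $I-P$. Thus $\mathcal C$ is a product, and (1) splits over the two subspaces. On the range of $P$, the argument of (4) bounds the error by $\|u-PF\|^2+4b(u)$.

On the range of $I-P$, the set $\mathcal C$ is a box in the eigenvectors $v_i$ with $g_i>4\Delta$. So $\langle v_i,\hat F\rangle$ is the point nearest zero in an interval of length $2\beta\sigma(v_i)$ that contains $\langle v_i,F\rangle$. It follows that
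$$\langle v_i,\hat F-F\rangle^2\le\min\{4\beta^2g_i/k,\ \langle v_i,F\rangle^2\}.$$
Use the first bound for $i\le k$ and the second for $i>k$. The relation $FF^\top\preceq G$ gives $\sum_{i:g_i>0}\langle v_i,F\rangle^2/g_i\le1$. The total is therefore at most
$$4\beta^2\bar g+g_{k+1}\mathbf 1\{g_{k+1}>4\Delta\}\le5\beta^2\bar g.\qquad∎$$

## B Proof of Theorem 1

We first compare $r_k$ with the benchmark. We then construct a comparator whose penalty is small.

**Lemma 3 (Benchmark).** *For every band $k\ge1$, $R^*(Q)\ge r_k/28$.*

*Proof.* We use Assouad's argument. Let $e_i$, $i\le k$, be leading orthonormal eigenvectors of $\Sigma_k$, omitting those with eigenvalue zero. Write $\lambda_i=\lambda_i(\Sigma_k)$. Take $\theta=\sum_is_ie_i/(2\sqrt k)$ with independent uniform signs $s_i$, so that $\|\theta\|\le1$.

The functions $f_{e_i}$ are orthogonal in $L^2(Q)$, with squared norms $\lambda_i$. Let $\hat s_i$ be the sign of $\langle\hat f,f_{e_i}\rangle_{L^2(Q)}$. Bessel's inequality gives
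$$\|\hat f-f_\theta\|_{L^2(Q)}^2\ge\sum_i\frac{\lambda_i}{4k}\mathbf 1\{\hat s_i\ne s_i\}.$$
Flipping $s_i$ changes the law of the data by KL divergence $e_i^\top Je_i/(2k)\le1$. By Pinsker's inequality, $\Pr(\hat s_i\ne s_i)\ge(1-2^{-1/2})/2>1/7$. ∎

Fix a band $k\ge2$, with $r$ and $a$ as before. Write
$$\Pi_k\phi(x)=h(x)+w(x),$$
where the *head* $h(x)$ is the projection onto the top $k$ eigenvectors of $\Sigma_k$ within the band, and the *tail* $w(x)$ is the remainder. If the band has dimension at most $k$, then $w=0$. This split is used only in the analysis.

Correspondingly, $G=H+W$, where $H$ and $W$ are the two Gram matrices, and $F=F^h+F^w$. Since $\lambda_{k+1}(\Sigma_k)\le r$,
$$\mathbb E\operatorname{tr}H=ka,\qquad F^h(F^h)^\top\preceq H,\qquad\|\mathbb E\,ww^\top\|\le r,\qquad\mathbb E\|F^w\|^2\le a.\tag{5}$$

In Lemmas 4–6, $\rho$ is a grid value with $\sqrt a\le\rho\le1$, so $r\le\rho^2/N$. Define
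$$Z_{ij}=W_{ij}\mathbf 1\{i\ne j,\ |W_{ij}|\le\rho\}.$$
Let $\mathcal G$ be the event that every row of $W$ has at most $\Delta$ off-diagonal entries of absolute value greater than $\rho$.

**Lemma 4 (Tail Gram matrix).** $\Pr(\mathcal G^c)\le1/(Nk)$ *and* $\mathbb E\|Z\|\le c\rho\log(2N)$.

*Proof.* Let $\omega(x,x')=\langle w(x),w(x')\rangle$. By (5) and $\|w(x)\|\le1$, every $x$ satisfies
$$\mathbb E_{x'}\,\omega(x,x')^2\le r\le\rho^2/N.$$
Given $x_i$, the events $\{|W_{ij}|>\rho\}$ for $j\ne i$ are thus independent, each with probability at most $1/N$. The probability that at least $\Delta+1$ occur is at most $1/(\Delta+1)!\le2^{-\Delta}$. A union bound over rows proves the first claim.

For the second claim, let $\psi=\omega\mathbf 1\{|\omega|\le\rho\}$, and let $T$ be its integral operator on $L^2(Q)$. The operator with kernel $\omega$ has norm $\|\mathbb E\,ww^\top\|\le r$. Since $|\omega-\psi|\le\omega^2/\rho$, Schur's test bounds the operator with kernel $\omega-\psi$ by $r/\rho$. Hence $\|T\|\le2\rho/N$.

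Fix $A\subseteq[N]$, and let $Z^A$ keep only the entries of $Z$ in $A\times A^c$. Given $(x_j)_{j\notin A}$, the rows of $Z^A$ indexed by $A$ are i.i.d. Their second-moment matrix $\Gamma$ is the Gram matrix in $L^2(Q)$ of the functions $\psi(\cdot,x_j)$, $j\notin A$. These functions are themselves i.i.d., with second-moment operator $T^2$ and squared norms at most $\rho^2/N$. Applying Lemma 7 twice gives
$$\mathbb E\|\Gamma\|\le\frac{8\rho^2}{N}\big(1+\log(2N)\big),$$
$$\mathbb E\|Z^A\|^2\le2N\,\mathbb E\|\Gamma\|+8\log(2N)\,\mathbb E\max_i\sum_jZ_{ij}^2.$$

Given $x_i$, the variable $\sum_jZ_{ij}^2/\rho^2$ is a sum of independent $[0,1]$ variables with total mean at most $1$. Its exponential therefore has mean at most $e^{e-1}$. This yields $\mathbb E\max_i\sum_jZ_{ij}^2\le\rho^2(\log N+2)$, and so $\mathbb E\|Z^A\|\le c\rho\log(2N)$.

Finally, $Z$ has zero diagonal, so it is the average of $4Z^A$ over all subsets $A$. ∎

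The next lemma is the central step. The trimmed matrix determines the unknown head Gram matrix, up to a small multiple of the identity and a diagonal matrix of small trace.

**Lemma 5 (Trimming).** *Let $\epsilon=\|Z\|+12\Delta\rho$. On $\mathcal G$, there is a diagonal matrix $D\succeq0$ such that*
$$\pm(G^\rho-H)\preceq\epsilon I+D,\qquad\operatorname{tr}D\le12\Delta\operatorname{tr}H.$$

*Proof.* If $|W_{ij}|\le\rho$, then $|G_{ij}|\le(H_{ii}+H_{jj})/2+\rho$. So, for the vector $(H_{ii}/2)_i$, each constraint of (2) has at most $\Delta$ nonzero terms, each at most $1$. This vector is feasible, and the minimizer $t$ satisfies $\sum_it_i\le\operatorname{tr}H/2$.

Every erased off-diagonal entry contributes more than $1/2$ to the constraint for its row. Thus at most $2\Delta$ such entries are erased in each row.

Let $B=G^\rho-H-Z$, which is symmetric. If $i\ne j$, the entry $(i,j)$ is not erased, and $|W_{ij}|\le\rho$, then $B_{ij}=0$. Hence each row of $B$ has at most $3\Delta+1\le4\Delta$ nonzero entries.

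Put $\gamma_i=2t_i+H_{ii}/2$, so that $\sum_i\gamma_i\le\frac32\operatorname{tr}H$. For all $i,j$,
$$|B_{ij}|\le|G^\rho_{ij}|+|H_{ij}|+|Z_{ij}|\le3\rho+\gamma_i+\gamma_j.$$
Define $D_{ii}=\sum_{j:B_{ij}\ne0}(\gamma_i+\gamma_j)$. For every $v$,
$$|v^\top Bv|\le\sum_iv_i^2\sum_j|B_{ij}|\le12\Delta\rho\|v\|^2+v^\top Dv.$$
Also, $\operatorname{tr}D\le8\Delta\sum_i\gamma_i\le12\Delta\operatorname{tr}H$. Adding back $Z$ completes the proof. ∎

**Lemma 6 (Comparator).** *On $\mathcal G$, some $u$ in the range of $P$ satisfies*
$$\|u-PF\|^2\le4\epsilon+2\|F^w\|^2,\qquad b(u)\le10\beta\Delta\sqrt{\operatorname{tr}H/k}.$$

*Proof.* Let $M$ be the positive part of $G^\rho-\epsilon I$. It is diagonal in the chosen eigenbasis of $G^\rho$. Lemma 5 gives $G^\rho-\epsilon I\preceq H+D$, so $\operatorname{tr}M\le13\Delta\operatorname{tr}H$. It also gives
$$F^h(F^h)^\top\preceq H\preceq M+D+2\epsilon I.$$
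By Lemma 8,
$$F^h=M^{1/2}q_1+D^{1/2}q_2+\sqrt{2\epsilon}\,q_3,\qquad\sum_j\|q_j\|^2\le1.$$
Take $u=P(M^{1/2}q_1+D^{1/2}q_2)$. Then $PF-u=P(\sqrt{2\epsilon}\,q_3+F^w)$, which proves the first bound.

Expand $M^{1/2}q_1$ in the eigenbasis of $G^\rho$ and $D^{1/2}q_2$ in the coordinate basis. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most
$$\sqrt{\operatorname{tr}M+\operatorname{tr}D}\le5\sqrt{\Delta\operatorname{tr}H}.$$
Each of these basis vectors $v$ has $Pv\in\mathcal V$, so $b(Pv)\le\beta\sigma(Pv)\le\beta\sqrt{4\Delta/k}$. The second bound follows because $b$ is a seminorm. ∎

*Proof of Theorem 1.* We show that every band $k\ge2$ satisfies
$$\mathbb E\|\hat F-F\|^2\le cL^2(a+\sqrt a).\tag{6}$$
By Lemma 1, it suffices to bound the expectation on $\mathcal E$.

*Case 1: $a\le k^{-2}$.* By Lemma 2(1), the expectation is at most $\mathbb E\|F\|^2\le N\|\Sigma_k\|\le ka\le\sqrt a$.

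*Case 2: $a\ge1$.* Apply Lemma 2(2) with $u=0$. Since $FF^\top\preceq G$, we have $\|PF\|^2\le4\Delta$. Weyl's inequality gives $\bar g\le\operatorname{tr}H/k+\|W\|$. By (5) and Lemma 7, $\mathbb E\bar g\le3a+8\log(2N)$. The expectation is therefore at most $cL^2a$.

*Case 3: $k^{-2}<a<1$.* Choose a grid value $\rho\in[\sqrt a,2\sqrt a)$. On $\mathcal E\cap\mathcal G^c$, the loss is at most $\|F\|^2\le N$. By Lemma 4, this event contributes at most $1/k\le\sqrt a$.

On $\mathcal G$, each row of $W-Z$ has at most $\Delta+1$ nonzero entries, all of absolute value at most $1$. Hence $\|W\|\le\|Z\|+2\Delta$, and Weyl's inequality gives
$$g_i\le\lambda_i(H)+\|Z\|+2\Delta.$$
If $g_i>4\Delta$, this implies $g_i\le2\lambda_i(H)+2\|Z\|$. Thus $\bar g\le2\operatorname{tr}H/k+2\|Z\|$. On $\mathcal E\cap\mathcal G$, Lemmas 2 and 6 now give
$$\|\hat F-F\|^2\le10\beta^2\Big(\frac{\operatorname{tr}H}k+\|Z\|\Big)+4\|Z\|+48\Delta\rho+2\|F^w\|^2+40\beta\Delta\sqrt{\frac{\operatorname{tr}H}k}.$$
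By (5), Lemma 4 and Jensen's inequality, the right side has expectation at most $cL^2\sqrt a$. This proves (6).

The position $i_0$ is uniform and independent of $(x_1,\dots,x_N)$ and the labels. The mean squared error of band $k$ at the query is therefore
$$\frac1N\mathbb E\|\hat F-F\|^2\le cL^2\big(r_k+\sqrt{r_k/N}\big).$$
Predicting zero on band $1$ has mean squared error at most $\|\Sigma_1\|=r_1$. Let $r_{\max}=\max_kr_k$. Cauchy–Schwarz over at most $2L$ bands yields
$$\mathrm{Risk}(\hat f,Q)\le cL^4\big(r_{\max}+\sqrt{r_{\max}/N}\big).$$
Lemma 3 completes the proof. ∎

## C Proofs of the Remaining Bounds

### C.1 Partial coverage and random designs

*Proof of Theorem 2.* We have $r_k\le\min\{\|\Sigma_k\|,\operatorname{tr}\Sigma_k/k\}$. By Lemmas 1 and 2(1), a band $k\ge2$ has mean squared error at most
$$cL\min\{\|\Sigma_k\|,\ \operatorname{tr}\Sigma_k/k\}.$$
Band $1$ has error at most $\|\Sigma_1\|$.

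Let $\eta\ge1$. On band $k$, the operator $J+\eta I$ is at most $3\max\{k,\eta\}$. So $\|\Sigma_k\|\le3\eta\|S_\eta\|$ when $k\le\eta$, and $\operatorname{tr}\Sigma_k/k\le3\operatorname{tr}S_\eta$ when $k>\eta$. Cauchy–Schwarz over the bands proves the bound for $\eta\ge1$.

For $\eta<1$, use $\operatorname{tr}S_\eta\ge\operatorname{tr}S_1\ge\frac12(\|S_1\|+\operatorname{tr}S_1)$. ∎

*Proof of Corollary 1.* Let $\bar J=n\Sigma_\mu$. For i.i.d. features of norm at most one, [21] shows that $\bar J\preceq2J+c\log(en/\delta)I$ with probability at least $1-\delta$. On this event,
$$\bar J+I\preceq A(J+I),\qquad A=c\log(en/\delta)\ge1.\tag{7}$$
Define $\bar\Pi_j$ and $\bar r_j$ using $\bar J$ in place of $J$. In the random-design experiment, the KL divergence in Lemma 3 is computed with $\bar J$. The same proof therefore gives $\bar r_j\le28R^*_\mu(Q)$.

Fix a band $k$ of $J$, and put $\Omega=\frac1{3k}\sum_ie_ie_i^\top$ with the $e_i$ of Lemma 3. Then
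$$r_k=3\operatorname{tr}(\Sigma\Omega),\qquad\operatorname{tr}\Omega\le1,\qquad\Omega\preceq(J+I)^{-1}\preceq A(\bar J+I)^{-1}.$$
So $\bar\Pi_j\Omega\bar\Pi_j/A$ has norm at most $1/j$ and trace at most $1$. Ky Fan's maximum principle gives $\operatorname{tr}(\bar\Pi_j\Sigma\bar\Pi_j\Omega)\le A\bar r_j$.

By Cauchy–Schwarz, $\Sigma\preceq2L\sum_j\bar\Pi_j\Sigma\bar\Pi_j$. Hence $r_{\max}\le cL^2A\,R^*_\mu(Q)$. Substitute this into the last display of Appendix B. ∎

### C.2 Lower bounds

For the design of Section 4.2, the vector of averaged labels $\bar y\sim\mathcal N(\theta,I/k)$ is a sufficient statistic for the offline data.

*Proof of Theorem 3.* A learner who knows $u$ can output $uu^\top\bar y$. Its variance is at most $(\tau+1/d)/k\le2/d$, and its squared bias is at most $1/d$. So $R^*(Q_u)\le3/d$. The only nonzero band has index at most $k$, so Lemma 3 gives $R^*(Q_u)\ge\tau/(28k)=1/(28d)$.

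If $k<16$, then $1/\sqrt{dN}<128/d$, and this lower bound on $R^*(Q_u)$ proves the theorem. Assume from now on that $k\ge16$. Then
$$\frac{k^2}d\le\frac1{64N},\qquad\tau\ge\max\Big\{\frac{16}d,\ \frac1{16\sqrt{dN}}\Big\}.$$

Draw $u$ uniformly from $\mathcal U$, and take $\theta=u$ and $Q=Q_u$. Let $s$ be the hidden sign of the query $X$, and let $\mathbb P_s$ be the law of $(\bar y,\mathcal D_t,X)$ given $s$. Under the reference law $\mathbb P_0$, let $\bar y\sim\mathcal N(0,I/k)$ and let all points be uniform on $\mathcal U$, independently.

Let $u'$ be an independent copy of $u$, and put $q=\langle u,u'\rangle$. We compute inner products of likelihood ratios in $L^2(\mathbb P_0)$.

- The statistic $\bar y$ contributes $e^{kq}$.
- A point with sign $s$ has likelihood ratio $\prod_j(1+s\sqrt\tau\,d\,u_jx_j)$. The inner product for $(u,s)$ and $(u',s')$ is $\prod_j(1+ss'k\,u_ju_j')$, which lies in $[0,e^{ss'kq}]$.
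- The query has $s=s'$, so it contributes at most $e^{kq}$.
- After averaging over its signs, each unlabeled point contributes at most $\cosh(kq)\le e^{k^2q^2/2}$.

Let $g$ be standard normal. Using $e^{t^2/2}=\mathbb E e^{tg}$ and $\mathbb E e^{tq}\le e^{t^2/(2d)}$,
$$\begin{aligned}1+\chi^2(\mathbb P_s\|\mathbb P_0)&\le\mathbb E\,e^{2kq+mk^2q^2/2}\le\mathbb E\exp\Big(\frac{k^2(2+g\sqrt m)^2}{2d}\Big)\\&\le e^{4k^2/d}\Big(1-\frac{2mk^2}d\Big)^{-1/2}\le e^{1/16}\Big(\frac{32}{31}\Big)^{1/2}<1.09.\end{aligned}$$
Thus $\mathrm{TV}(\mathbb P_s,\mathbb P_0)\le0.15$ for each sign, and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.3$.

Every real $t$ satisfies $(t-\sqrt\tau)^2+(t+\sqrt\tau)^2\ge2\tau$. Hence every estimator has
$$\mathbb E(\hat f(X)-s\sqrt\tau)^2\ge0.7\tau.$$
On the other hand, $\mathbb E(f_u(X)-s\sqrt\tau)^2\le1/d\le\tau/16$. By the triangle inequality in $L^2$, the risk averaged over $u$ is at least $(\sqrt{0.7}-\frac14)^2\tau\ge\tau/3$. ∎

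*Proof of Theorem 4.* Let $p=1/(2N)$, and consider the targets
$$Q^0=(1-p)\delta_0+p\,\mathrm{Unif}(\mathcal U),\qquad Q^u=(1-p)\delta_0+p\,\delta_u\quad(u\in\mathcal U).$$
The estimators $0$ and $\bar y$ show that $R^*(Q^0)\le p/d$ and $R^*(Q^u)\le p/k$. Both minimax risks are positive by Lemma 3. Thus $R^*+\sqrt{R^*/N}$ is at most $3pk^{-3/2}$ for $Q^0$ and at most $3pk^{-1/2}$ for $Q^u$.

Under each target, all unlabeled points equal $0$ with probability at least $1/2$. Let $\tilde\theta$ be the estimator's output on that unlabeled sample. It depends only on the offline data and the estimator's random seed. We may assume that it has a finite second moment, since otherwise the risk at $Q^0$ is infinite.

Take $\theta=u$ uniform on $\mathcal U$. Then $\mathbb E[u_j\mid\bar y]=d^{-1/2}\tanh(k\bar y_j/\sqrt d)$ and $\mathbb E\bar y_j^2\le2/k$. So $\mathbb E\|\mathbb E[u\mid\bar y]\|^2\le2k/d$, and Cauchy–Schwarz gives
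$$\mathbb E\langle\tilde\theta,u\rangle\le\sqrt{(2k/d)\,\mathbb E\|\tilde\theta\|^2}.$$

If $\mathbb E\langle\tilde\theta,u\rangle\le1/2$, then $\mathbb E(\langle\tilde\theta,u\rangle-1)^2\ge1/4$. Some $Q^u$ then has risk at least $p/8$.

Otherwise, $\mathbb E\|\tilde\theta\|^2\ge d/(8k)=k^2/8$, so $\mathbb E\|\tilde\theta-u\|^2\ge k^2/16-1\ge k^2/32$. The risk at $Q^0$ is then at least $\frac p{2d}\cdot\frac{k^2}{32}=\frac p{64k}$.

In both cases the risk exceeds $R^*+\sqrt{R^*/N}$ by a factor of at least $\sqrt k/192=n^{1/8}/192$. ∎

## D Auxiliary Lemmas

**Lemma 7 (Rudelson's inequality [20]).** *For at most $N$ bounded i.i.d. vectors $v_i$ in a separable Hilbert space,*
$$\mathbb E\Big\|\sum_iv_iv_i^\top\Big\|\le2N\|\mathbb E\,v_1v_1^\top\|+8\log(2N)\,\mathbb E\max_i\|v_i\|^2.$$
*The left side is also the expected norm of their Gram matrix.*

*Proof.* Call the left side $E$, and let $V=\mathbb E\max_i\|v_i\|^2$. For symmetric matrices $A_i$ of size at most $N$ and independent uniform signs $s_i$, [23, Theorem 4.1.1] gives
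$$\mathbb E\Big\|\sum_is_iA_i\Big\|\le\sqrt{2\log(2N)}\,\Big\|\sum_iA_i^2\Big\|^{1/2}.$$
Symmetrize, and apply this conditionally to $A_i=v_iv_i^\top$ on the span of the $v_i$. By Cauchy–Schwarz,
$$E\le N\|\mathbb E\,v_1v_1^\top\|+2\sqrt{2\log(2N)VE}.$$
The last term is at most $E/2+4\log(2N)V$. ∎

**Lemma 8 (Factorization).** *If $A_1,A_2,A_3\succeq0$ and $ff^\top\preceq A_1+A_2+A_3$, then $f=\sum_jA_j^{1/2}q_j$ for some vectors with $\sum_j\|q_j\|^2\le1$.*

*Proof.* Let $A=\sum_jA_j$. The hypothesis implies that $f$ lies in the range of $A$ and that $f^\top A^+f\le1$. Take $q_j=A_j^{1/2}A^+f$. ∎
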